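# Multi-Agent Imitation Learning: How Hard is Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much expert data a mediator needs in order to coordinate strategic agents as well as the expert does. Tang, Swamy, Fang and Wu bound the *regret gap* by $uH$ times a total variation error, where $H$ is the horizon and $u$ is a recoverability constant. With $n$ labels per state, this gives $uH\sqrt{|\mathcal A|/n}$, where the number $|\mathcal A|$ of joint actions is exponential in the number of agents. Given the dynamics and $K$ candidate reward functions, we improve the rate to $\tilde O(\sqrt{uH\log K/n})$. This rate does not depend on the number of actions or deviations, and it holds for an arbitrary Markov expert and against history-dependent deviations. As a result, regret gap $\epsilon$ costs $\tilde O(u\log K/(\beta\epsilon^2))$ demonstrations under $\beta$-coverage, or $\tilde O(uHS\log K/\epsilon^2)$ expert queries in a game with $S$ states. We prove that the first bound is minimax optimal, and that the second is optimal when $S\le KH$, both up to logarithmic factors.

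## 1 Introduction

In multi-agent imitation learning (MAIL), a mediator learns from an expert how to recommend actions to agents whose utilities it does not know. Tang et al. [1] showed that matching the expert's value is not enough when agents may disobey. They proposed minimizing the **regret gap**: the amount by which the largest incentive to deviate under the learner exceeds that under the expert. Their algorithms, `MALICE` and `BLADES`, bound this gap by $O(uH)$ times an imitation loss [1, Theorems 5.5 and 5.7]. This leads to our question:

> ***How much must a learner know about the expert in order to match its regret?***

There are two ways to approach it.

**Approach 1: Copy the Recommendations.** The losses in [1] dominate the total variation distance between distributions over joint actions. To certify regret gap $\epsilon$, this distance must be driven to about $\epsilon/(uH)$. For an unrestricted expert, that takes order $u^2H^2|\mathcal A|/\epsilon^2$ labels per state.

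**Approach 2: Match the Incentives.** Inverse reinforcement learning matches the expert's value by estimating it under each candidate reward, at a cost logarithmic in the number of candidates. This recipe fails for regret, because estimating even one regret can take polynomially many samples in the number of actions. However, the learner only needs its own regret to be *no larger* than the expert's. Since best-response values are convex in the mediator, ***the expert's regret can be matched without being estimated.***

We make three contributions.

**1. We remove actions and deviations from the sample complexity.** Our algorithm, `WAGER`, controls the regret gap and the value gap together, at a cost logarithmic in the number $K$ of candidate rewards.

**2. We improve the factor $uH$ to $\sqrt{uH}$.** The key is a variance inequality: two labels per state estimate the value of a deviation with variance $O(uH)$. Since $u\le 2H$ always, our error is at most linear in $H$ even without a recoverability assumption.

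**3. We prove lower bounds against every learner.** The lower bounds in [1] exhibit a bad policy with a given loss. Ours apply to all algorithms. They also show that, even with a queryable expert, regret can cost $K$ where value costs $\log K$.

| | Assumption | Upper Bound | Lower Bound |
|---|---|---|---|
| `MALICE` [1] | $\beta$-coverage | $u^2H\lvert\mathcal A\rvert/(\beta\epsilon^2)$ | |
| `WAGER` | $\beta$-coverage | $u\log K/(\beta\epsilon^2)$, Thm. 5.2 | $u\log K/(\beta\epsilon^2)$, Thm. 5.3 |
| `BLADES` [1] | Queryable expert | $u^2H^2S\lvert\mathcal A\rvert/\epsilon^2$ | |
| `WAGER` | Queryable expert | $H\min\{uS,KH^2\}\log K/\epsilon^2$, Thm. 5.4 | $uH\min\{S,KH\}/\epsilon^2$, Thm. 5.5 |

*Table 1: Demonstrations or queries needed for regret gap $\epsilon$, with other logarithms omitted. The entries for [1] are our conversion of its loss bounds into sample sizes for an unrestricted expert.*

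`WAGER` uses a model of the dynamics, returns a mixture of Markov policies, and need not run in polynomial time. Section 5.3 gives two variants that return a single Markov policy. One is computationally efficient and remains free of $|\mathcal A|$. The other attains the optimal rate for small $\epsilon$.

## 2 Related Work

**Single-Agent Imitation Learning.** Recoverability comes from the analysis of DAgger [2]. Syed and Schapire [3] match the expert's value using a mixture of policies, with sample size logarithmic in the number of reward features. Foster et al. [4] analyze stochastic experts through a trajectory-level variance, which can be of order $\min\{u^2H,H^2\}$. Theorem 4.2 obtains $uH$ by recombining labels through the dynamics.

**Multi-Agent Imitation Learning.** Waugh et al. [5] introduced regret-based imitation with a reward class, in normal-form games. Their sample size is logarithmic in the number of deviations. For swap deviations over $A$ actions, it is therefore of order $A\log A/\epsilon^2$. Babichenko et al. [6] obtain the same order for the empirical distribution and give lower bounds for testing correlated equilibrium.

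Subsequent work on Markov games has focused on Nash experts. Freihaut et al. [7, 8] prove an $\tilde O(H^4SAC^2/\epsilon^2)$ upper bound and an $\Omega(C/\epsilon^2)$ lower bound for demonstrations, where $C$ is a concentrability coefficient. For queries, they prove $\tilde O(H^7S^3A^3/\epsilon^2)$ and $\Omega(\epsilon^{-2})$. (Their $S$ counts states per step.) Viano et al. [9] use $\tilde O(H^7d^4/\epsilon^2)$ queries in $d$-dimensional linear games with suitably realizable experts. These algorithms also explore unknown dynamics, so their model differs from ours. We isolate the cost of expert data, and we allow correlated experts that need not be in equilibrium.

**Learning without Estimating.** Bousquet, Kane and Moran [10] observed that one can find a distribution nearly as close to each hypothesis as the target is, without estimating those distances. Near-optimal rates followed [11], and optimal rates were recently obtained by multiplicative weights [12, 13]. Related mechanisms appear in response-based approachability [14] and in the betting market of Appel and Kosoy [15]. Lemma A.1 is a variance-sensitive form of this mechanism, using the product update of [16]. We do not claim the mechanism itself as new.

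## 3 Preliminaries

**Markov Games.** There are $m$ agents, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, and a state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$ of total size $S$. The state at step $h$ lies in layer $\mathcal S_h$. Any finite-horizon game takes this form once the time step is added to the state.

The learner knows the initial distribution $\rho_0$ and the transitions $\mathcal T$. Agent $i$ has an unknown reward $r_i:\mathcal S\times\mathcal A\to[-1,1]$ in a known finite class $\mathcal F_i$. We set $K=\sum_i|\mathcal F_i|$.

**Learning to Coordinate.** A *table* is a map $\mathcal S\to\mathcal A$. A *mediator* $\sigma$ is a distribution over tables. It privately draws a table at the start of an episode and shows each agent that agent's part of the current entry. Markov mediators are the product distributions. The expert $\sigma_E$ is Markov, and a *label* at $s$ is an independent draw from $\sigma_E(s)$.

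**Deviations and Regret.** At each step, a deviation $\phi$ of agent $i$ selects a swap $\psi:\mathcal A_i\to\mathcal A_i$. The choice may depend on the *history*, meaning the states so far and all earlier joint recommendations. We write $\psi a$ for the joint action $a$ with $a_i$ replaced by $\psi(a_i)$. A deviation is *Markov* if the choice depends only on the current state.

Each class $\Phi_i$ is either an arbitrary class of Markov deviations containing the identity, as in [1], or the class $\Phi^{\rm all}$ of all deviations. Against a Markov mediator, dynamic programming shows that a Markov deviation is optimal in $\Phi^{\rm all}$. Passing from all Markov deviations to $\Phi^{\rm all}$ therefore leaves the expert's regret unchanged and only strengthens a guarantee for the learner.

Let $J_f(\sigma,\phi)\in[-H,H]$ be the expected total reward under $f$. It is linear in $\sigma$. Write $J_f(\sigma)=J_f(\sigma,\mathrm{id})$. The regret is
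$$\mathcal R(\sigma)=\max_i\max_{\phi\in\Phi_i}\big(J_{r_i}(\sigma,\phi)-J_{r_i}(\sigma)\big).$$
The *regret gap* is $\mathcal R(\sigma)-\mathcal R(\sigma_E)$, and the *value gap* is $\max_i (J_{r_i}(\sigma_E)-J_{r_i}(\sigma))$.

**Tests.** A *test* $k=(f,\Psi)$ consists of a reward and a deviation class. Its value
$$F_k(\sigma)=\max_{\phi\in\Psi}J_f(\sigma,\phi)$$
is convex in $\sigma$. Each $f\in\mathcal F_i$ gives two tests, $(f,\Phi_i)$ and $(-f,\{\mathrm{id}\})$, for $2K$ tests in all. Those with $f=r_i$ are the *true tests*.

**Definition 3.1 (Matching).** A mediator $\sigma$ *$\epsilon$-matches* the expert if $F_k(\sigma)\le F_k(\sigma_E)+\epsilon/2$ for every true test $k$.

Adding the two inequalities for each agent shows that such a mediator has regret gap at most $\epsilon$. Its value gap is at most $\epsilon/2$.

For a reward $f$ and a function $W$ on states, taken to be zero after step $H$, put
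$$Q_W(s,a)=f(s,a)+\mathbb E_{s'\sim\mathcal T(s,a)}W(s').$$
A test $(f,\Psi)$ is *$u$-recoverable* if $|Q_W(s,a)-W(s)|\le u$ for all $s,a$ and for the following $W$:

- if $\Psi$ is a Markov class, the value function of $(\sigma_E,\phi)$ for each $\phi\in\Psi$;
- if $\Psi=\Phi^{\rm all}$, only the optimal value function against $\sigma_E$.

**Assumption 3.2 (Recoverability).** The true tests are $u$-recoverable for a known $u\in[1,2H]$.

For Markov classes this is Assumption 5.1 of [1]. For complete classes it is weaker, since it constrains only obedience and the best response. It always holds with $u=2H$. We assume it throughout, take $\epsilon,\delta\in(0,1/2]$, and write
$$L=\log\frac{KH}{\epsilon\delta}.$$

**Remark 3.3 (Infinite Classes and Approximate Models).** Every value and $Q$-value changes by at most $\epsilon/8$ if we perturb a reward by $\epsilon/(8H)$ in sup norm. The same is true if we instead perturb $\rho_0$ and each transition by $\epsilon/(16H^2)$ in total variation. In either case it suffices to run our algorithms with parameters $(2u,\epsilon/2)$. Thus a model learned from a simulator, without the expert, can replace $\mathcal T$. Likewise, a cover can replace an infinite reward class. For $d$-dimensional linear rewards, $\log K\le\log m+d\log(1+16H/\epsilon)$.

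## 4 On the Relationship between Estimating and Matching Regret

We first identify what can and cannot be estimated from few labels. All proofs are in Appendix B.

### 4.1 Small Reward Class $\not\Rightarrow$ Regret Can Be Estimated

The following birthday argument is in the spirit of [6].

**Proposition 4.1.** *For every $A$, there is a one-step, two-agent game with known rewards and $4A$ joint actions in which the following hold for $1\le n\le\sqrt A/2$ labels.*

1. *Every estimator of $\mathcal R(\sigma_E)$ errs by at least $1/2$ with probability at least $7/16$, for some expert.*
2. *For some expert, the empirical distribution of the labels has regret gap at least $1$ with probability at least $7/16$.*

### 4.2 Recoverability $+$ Two Labels per State $\Rightarrow$ Variance $O(uH)$

The value of a deviation chosen *before* the labels are drawn is much easier to estimate. Draw two labels $X_s^1,X_s^2$ at every state. Let $\tilde\sigma$ be the Markov mediator that recommends each with probability $1/2$.

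**Theorem 4.2 (Two-Label Variance Bound).** *Let $k=(f,\Psi)$ be $u$-recoverable and fix $\phi\in\Psi$. Put $y=J_f(\tilde\sigma,\phi)$ and $c=F_k(\sigma_E)$. Then $\mathbb Ey=J_f(\sigma_E,\phi)$ and*
$$\mathbb E(c-y)^2\le 6uH+4H(c-\mathbb Ey).$$
*In particular, if $\Psi=\{\phi\}$, then $\operatorname{Var}(y)\le 6uH$.*

To see why, run two episodes with the same labels. A state contributes variance only when both episodes visit it. With probability $1/2$ they then use different labels, which pushes their values apart. Values are bounded by $H$, so the expected total push is $O(H)$. The variance is at most $u$ times this total.

## 5 Optimal Algorithms for Minimizing the Regret Gap

`WAGER` keeps one bettor for each test $k$ and level $c$. That bettor claims that $F_k(\sigma_E)\le c$. In each round, the learner proposes a mediator against which the bettors cannot collectively profit in expectation, whatever the expert is. A bettor with a correct claim profits when the proposal exceeds its level. Since total wealth stays bounded, the average excess must be small.

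We state the algorithm for a compact convex set $P$ containing an unknown point $p$. For each $k\in\mathcal K$, we are given a finite set $\mathcal L_k$ of affine functions $P\to[-H,H]$, and $F_k=\max_{\ell\in\mathcal L_k}\ell$. In MAIL, $P$ is the set of mediators, $p=\sigma_E$, and $\mathcal L_{(f,\Psi)}=\{J_f(\cdot,\phi):\phi\in\Psi\}$.

---

**Algorithm 1: `WAGER` (Wealth-Aggregated Gambles on Expert Recommendations)**

**Input:** variance parameter $v$, accuracy $\kappa$, confidence $\delta$.

1. Let $C\subset[-H,H]$ be a smallest grid with endpoints $\pm H$ and spacing at most $\kappa/2$. Set
$$\Lambda=|\mathcal K||C|,\qquad \eta=\frac{\kappa}{16v},\qquad n=\Big\lceil \frac{256v}{\kappa^2}\log\frac{2\Lambda}{\delta}\Big\rceil,$$
and $w_{k,c}=1$ for all $k\in\mathcal K$, $c\in C$.
2. For $t=1,\dots,n$:
   - Find $p_t\in P$, numbers $\alpha_{k,c}\in[0,1]$ and distributions $\lambda_k$ on $\mathcal L_k$ such that, for all $q\in P$,
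$$\sum_{k,c}w_{k,c}\max\{c,F_k(p_t)\}\le\sum_{k,c}w_{k,c}\Big[(1-\alpha_{k,c})c+\alpha_{k,c}\,\mathbb E_{\ell\sim\lambda_k}\ell(q)\Big].\tag{1}$$
   - Draw $\ell_k\sim\lambda_k$ for each $k$. Using fresh data, obtain unbiased estimates $y_k\in[-H,H]$ of $\ell_k(p)$. They may be dependent across $k$.
   - Update $w_{k,c}\gets w_{k,c}(1+\eta g_{k,c})$, where
$$g_{k,c}=\max\{c,F_k(p_t)\}-(1-\alpha_{k,c})c-\alpha_{k,c}y_k.$$
3. **Return** $\bar p=\frac1n\sum_t p_t$.

---

Condition (1) is met by solving a zero-sum game that does not involve the expert (Lemma A.1). With the estimator of Theorem 4.2, two fresh labels per state serve every test in a round.

**Theorem 5.1 (`WAGER` Regret Gap Upper Bound).** *Given $O(uHL/\epsilon^2)$ labels at each state, `WAGER` returns a mediator that $\epsilon$-matches the expert with probability at least $1-\delta$. In particular,*
$$\mathcal R(\sigma)-\mathcal R(\sigma_E)\le\epsilon.$$
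*On the same event, $F_k(\sigma)\le F_k(\sigma_E)+\epsilon/2$ for every $u$-recoverable test.*

With $u=2H$, the guarantee is uniform over the whole reward class. We now supply the labels under each of the two assumptions of [1].

### 5.1 Assumption 1: Demonstrations with Coverage

The expert has *$\beta$-coverage* if its time-averaged state distribution gives mass at least $\beta$ to every state. Equivalently, an expert episode visits each state with probability at least $H\beta$.

**Theorem 5.2 (Demonstration Upper Bound).** *Under $\beta$-coverage, `WAGER` $\epsilon$-matches the expert with probability at least $1-\delta$ from*
$$N=O\left(\frac{uL}{\beta\epsilon^2}+\frac{1}{\beta H}\log\frac1{\beta\delta}\right)$$
*expert episodes. If the game is not layered and the expert is stationary, $H$ times as many episodes suffice.*

In both of our lower bounds, $\Phi_i$ may be either the class of all Markov deviations or $\Phi^{\rm all}$. The games are two-player zero-sum, and the expert plays an exact Nash equilibrium. Recoverability holds for every Markov deviation, as required in [1]. The action sets have size $O(K)$.

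**Theorem 5.3 (Demonstration Lower Bound).** *There is a universal $c_0>0$ with the following property. Let $H\ge6$, $3\le u\le H$, $K\ge4$, $0<\beta\le1/(3H)$ and $\epsilon\le1/600$. For every learner using*
$$N\le c_0\,\frac{u\log K}{\beta\epsilon^2}$$
*expert episodes, there is a $u$-recoverable instance with $\beta$-coverage and at most $K$ candidate rewards on which the regret gap exceeds $\epsilon$ with probability at least $1/7$.*

For fixed $\delta<1/7$ and $K\ge H/(\beta\epsilon)$, the two bounds agree up to a constant factor.

### 5.2 Assumption 2: A Queryable Expert

A query returns one label at a state of the learner's choice. We can query every state. Alternatively, we can simulate one episode per test in each round and query only the states visited.

**Theorem 5.4 (Query Upper Bound).** *Without any coverage assumption, `WAGER` $\epsilon$-matches the expert with probability at least $1-\delta$ using*
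$$O\left(\frac{H\min\{uS,\;KH^2\}\,L}{\epsilon^2}\right)$$
*queries.*

**Theorem 5.5 (Query Lower Bound).** *Let $H,u,K,\epsilon$ be as in Theorem 5.3, and let $S\ge4H$. For every learner making at most*
$$c_0\,\frac{uH\min\{S,KH\}}{\epsilon^2}\log\Big(2+\frac{KH}{S}\Big)$$
*adaptive queries, there is a $u$-recoverable instance with at most $S$ states and at most $K$ candidate rewards on which the regret gap exceeds $\epsilon$ with probability at least $1/7$.*

These bounds agree up to logarithms when $S\le KH$. They also agree for all $S$ and $K$ when recoverability is not assumed, where the query complexity is $\tilde\Theta(H^2\min\{S,KH\}/\epsilon^2)$.

For comparison, $O(H^2\log K/\epsilon^2)$ expert episodes estimate all $K$ obedient values by Hoeffding's inequality. Any mediator consistent with these estimates has value gap $O(\epsilon)$. Thus, in large games, ***value takes $O(H^3\log K/\epsilon^2)$ queries, while regret takes $\tilde\Theta(H^3K/\epsilon^2)$.***

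### 5.3 Returning a Markov Mediator

The next two results count labels per state. They convert to demonstrations and queries exactly as Theorem 5.1 does. First, running `WAGER` at one state at a time gives an efficient algorithm.

**Theorem 5.6 (Efficient Markov Upper Bound).** *Let $\Phi_i=\Phi^{\rm all}$ for all $i$. With probability at least $1-\delta$, a Markov mediator that $\epsilon$-matches the expert can be found from*
$$O\left(\frac{u^2H^2}{\epsilon^2}\Big(\min\Big\{\log K,\ |\mathcal A|\log\frac H\epsilon+\log m\Big\}+\log\frac{SH}{\epsilon\delta}\Big)\right)$$
*labels per state. The algorithm uses dynamic programming and linear programs whose number and dimensions are polynomial in $S,|\mathcal A|,K,H,1/\epsilon$ and $\log(1/\delta)$.*

Up to logarithms, this is never worse than Approach 1, even for the complete reward class. Second, a Markov mediator can attain the optimal leading term.

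**Theorem 5.7 (Optimal Markov Upper Bound).** *With probability at least $1-\delta$, a Markov mediator that $\epsilon$-matches the expert can be found from*
$$O\left(\frac{uHL}{\epsilon^2}+\frac{H^3(|\mathcal A|+\log(S/\delta))}{\epsilon}\right)$$
*labels per state.*

## 6 Conclusion

To match the expert's regret, a learner needs about $uH\log K/\epsilon^2$ labels per state, however many actions and deviations the agents have. Two questions remain open. For $S>KH$, our query bounds differ by up to a factor $H/u$, apart from logarithms. We also do not know whether the rate of Theorem 5.1 can be attained in polynomial time, or by a Markov mediator at every accuracy.

## References

[1] J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. arXiv:2406.04219, 2024.

[2] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

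[3] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[4] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

[5] K. Waugh, B. Ziebart, J. A. Bagnell. Computational rationalization: The inverse equilibrium problem. arXiv:1103.5254, 2011.

[6] Y. Babichenko, S. Barman, R. Peretz. Empirical distribution of equilibrium play and its testing application. arXiv:1310.7654, 2013.

[7] T. Freihaut, L. Viano, V. Cevher, M. Geist, G. Ramponi. Learning equilibria from data: Provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025.

[8] T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025.

[9] L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.

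[10] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[11] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. arXiv:2108.07880, 2021.

[12] S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[13] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

[14] A. Bernstein, N. Shimkin. Response-based approachability with applications to generalized no-regret problems. JMLR, 2015.

[15] A. Appel, V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[16] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[17] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

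## Appendix A: Useful Lemmas

In the setting of Algorithm 1, call $c^*\in[-H,H]$ *certified for $k$* if $c^*\ge F_k(p)$ and, whichever functions are submitted to the estimator,
$$\mathbb E(c^*-y_k)^2\le v+4H\big(c^*-\ell_k(p)\big).\tag{2}$$
The algorithm does not need to know which levels are certified.

**Lemma A.1.** *Let $\kappa\le\min\{H,v/(2H)\}$. Condition (1) can always be met. With probability at least $1-\delta$, we have $F_k(\bar p)\le c^*+\kappa$ for every $k$ and every $c^*$ certified for $k$.*

*Proof.* **Existence.** Consider a game in which the minimizer picks $q\in P$. For each $(k,c)$, the maximizer picks either the constant function $c$ or a member of $\mathcal L_k$. The payoff is the $w$-weighted sum of these functions at $q$.

The minimax theorem gives (1), but with a separate distribution $\lambda_{k,c}$ for each pair. Replace these by their average $\lambda_k$, with weights proportional to $w_{k,c}\alpha_{k,c}$. If all these weights vanish, choose $\lambda_k$ arbitrarily. The right side of (1) is unchanged.

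**Total wealth.** We have $|g_{k,c}|\le2H$ and $\eta\le1/(32H)$, so all weights stay positive. Let $\mathbb E_t$ denote expectation given everything before the draws in round $t$. Taking $q=p$ in (1) gives $\mathbb E_t\sum w_{k,c}g_{k,c}\le0$. The expected final total wealth is therefore at most $\Lambda$. With probability at least $1-\delta/2$, every final weight is at most $2\Lambda/\delta$.

**A correct bettor.** Fix $(k,c)$ such that some $c^*\le c$ is certified for $k$, and drop the subscripts on $g,\alpha,w$. Put $\Delta_t=(F_k(p_t)-c)_+$. Write $g=\alpha Z+b$, where
$$Z=c^*-y_k,\qquad b=\max\{c,F_k(p_t)\}-(1-\alpha)c-\alpha c^*\in[\Delta_t,2H].$$
Since $\mathbb E_tZ\ge0$, the mean $\mu=\mathbb E_tg$ is at least both $\Delta_t$ and $\alpha\mathbb E_tZ$. Averaging (2) over $\lambda_k$ gives
$$\mathbb E_tg^2\le\alpha^2\mathbb E_tZ^2+2b\mu\le v+8H\mu.$$
For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Using $16\eta H\le1/2$,
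$$\mathbb E_t(1+\eta g)^{-1}\le1-\eta\mu+2\eta^2(v+8H\mu)\le\exp(-\eta\Delta_t/2+2\eta^2v).$$
Hence the final weight $w$ satisfies
$$\mathbb E\Big[w^{-1}\exp\Big(\frac\eta2\sum_t\Delta_t-2\eta^2vn\Big)\Big]\le1.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the expression in brackets is at most $2\Lambda/\delta$ for all such pairs. Combining this with the bound on the weights,
$$\frac1n\sum_t\Delta_t\le4\eta v+\frac{4\log(2\Lambda/\delta)}{\eta n}\le\frac\kappa2.$$
Convexity gives $F_k(\bar p)\le c+\kappa/2$. Finally, for each certified $c^*$, choose $c\in C\cap[c^*,c^*+\kappa/2]$. ∎

The next lemma is how we verify (2).

**Lemma A.2.** *Suppose $Z=U-M$, where $U\ge0$, $\mathbb EM=0$ and $Z\le2H$. Then $\mathbb EZ\ge0$ and $\mathbb EZ^2\le\mathbb EM^2+4H\,\mathbb EZ$.*

*Proof.* We have $Z^2=ZU-ZM\le2HU+(Z^2+M^2)/2$. Rearrange and use $\mathbb EU=\mathbb EZ$. ∎

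## Appendix B: Proofs

### B.1 Proof of Proposition 4.1

Agent 1 plays $(j,x)\in[A]\times\{\pm1\}$ and agent 2 plays $y\in\{\pm1\}$. The rewards are $r_1=xy$ and $r_2=0$. The uniform expert has regret $0$. For $g:[A]\to\{\pm1\}$, let $\sigma_g$ draw $(j,x)$ uniformly and set $y=g(j)$. It has regret $1$.

The $n$ sampled indices $j$ are distinct with probability at least $1-n^2/(2A)\ge7/8$. On this event, the labels have the same law under the uniform expert as under $\sigma_g$ with uniformly random $g$. The two sample laws are therefore within $1/8$ in total variation, which gives the first claim.

Now take the uniform expert. When the indices are distinct, agent 1 can infer $y$ from its recommendation under the empirical distribution, and so can earn $1$. Independently, its obedient value is at most $0$ with probability at least $1/2$. This gives the second claim. ∎

### B.2 Proof of Theorem 4.2

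An episode visits each state at most once. After averaging over the labels, an episode of $(\tilde\sigma,\phi)$ therefore has the law of an episode of $(\sigma_E,\phi)$. This proves unbiasedness.

**Step 1: Decomposition.** Let $W$ be the value function of $(\sigma_E,\phi)$ if $\Psi$ is Markov, and the optimal value function if $\Psi=\Phi^{\rm all}$. Put $W_0=\mathbb E_{\rho_0}W$, so $W_0\le c$. For a history $z$ ending at state $s$, let $\psi_z$ be the swap chosen by $\phi$. Define
$$\gamma(z)=W(s)-\mathbb E_{a\sim\sigma_E(s)}Q_W(s,\psi_za),\qquad \xi_z(a)=Q_W(s,\psi_za)-W(s)+\gamma(z).$$
The Bellman equations give $\gamma(z)\ge0$ in both cases, and $\xi_z$ has mean zero under $\sigma_E(s)$.

Let $\tilde P(z)$ be the probability of $z$ under $(\tilde\sigma,\phi)$, and let $s(z)$ be its last state. Telescoping $W$ along an episode gives $y=W_0+M-\Gamma$, where
$$\Gamma=\sum_z\tilde P(z)\gamma(z),\qquad M=\sum_{h=1}^HM_h,\qquad M_h=\sum_{z:\,s(z)\in\mathcal S_h}\tilde P(z)\,\frac{\xi_z(X^1_{s(z)})+\xi_z(X^2_{s(z)})}2.$$
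For $z$ ending in layer $h$, the probability $\tilde P(z)$ depends only on labels in earlier layers. So the $M_h$ are martingale differences. In particular, $\mathbb EM=0$ and $\mathbb E\Gamma=W_0-\mathbb Ey\le2H$.

Now $c-y=(c-W_0+\Gamma)-M$, and the term in parentheses is nonnegative. By Lemma A.2, it suffices to prove $\mathbb EM^2\le6uH$.

**Step 2: Variance comes from collisions.** Put $e(z)=\mathbb E_{a\sim\sigma_E(s(z))}|\xi_z(a)|$. If $z$ and $z'$ end at the same state $s$, recoverability gives
$$\mathbb E_a[\xi_z(a)\xi_{z'}(a)]=\mathbb E_a\big[\xi_z(a)\big(Q_W(s,\psi_{z'}a)-W(s)\big)\big]\le u\,e(z).$$
Run two episodes of $(\tilde\sigma,\phi)$ that are independent given the labels. Denote their histories by $z_h,z_h'$ and their states by $s_h,s_h'$. Labels at distinct states are independent, and so are the two labels at one state. Hence
$$\mathbb EM_h^2\le\frac u2\,q_h,\qquad\text{where } q_h=\mathbb E\big[\mathbf 1\{s_h=s_h'\}\,e(z_h)\big].\tag{3}$$

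**Step 3: Collisions separate values.** This step is a discrete local-time argument in the style of Tanaka's formula. Put $D_h=W(s_h)-W(s_h')$. Given both histories and both recommendations $a_h,a_h'$, the conditional mean of $W(s_{h+1})$ is
$$W(s_h)+\xi_{z_h}(a_h)-\gamma(z_h)-f(s_h,\psi_{z_h}a_h),$$
and likewise for the second episode. By Jensen's inequality and $|f|\le1$,
$$\mathbb E|D_{h+1}|\ge\mathbb E\big|D_h+\xi_{z_h}(a_h)-\xi_{z_h'}(a_h')\big|-2\,\mathbb E\gamma(z_h)-2.$$

Condition on the two histories, which are independent of the labels in layer $h$. Both $\xi$ terms then have mean zero. There are two cases.

- If $s_h\ne s_h'$, the conditional mean of the absolute value is at least $|D_h|$.
- If $s_h=s_h'$, then $D_h=0$. With probability $1/2$, the episodes select different label indices, and $a_h,a_h'$ are then independent. Jensen's inequality over $a_h'$ shows that the conditional mean is at least $e(z_h)/2$.

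Therefore
$$\mathbb E|D_{h+1}|\ge\mathbb E|D_h|+q_h/2-2\,\mathbb E\gamma(z_h)-2.$$
Summing over $h$ and using $D_{H+1}=0$ gives $\sum_hq_h\le4\,\mathbb E\Gamma+4H\le12H$. By (3), $\mathbb EM^2=\sum_h\mathbb EM_h^2\le6uH$. ∎

### B.3 Proof of Theorem 5.1

Run Algorithm 1 on the $2K$ tests with $v=6uH$ and $\kappa=\epsilon/2$. In each round, form $\tilde\sigma$ from two fresh labels per state and set $y_k=\ell_k(\tilde\sigma)$. By Theorem 4.2, the level $F_k(\sigma_E)$ is certified for every $u$-recoverable test.

Since $\kappa\le\min\{H,3u\}$, Lemma A.1 applies. As $\Lambda=O(KH/\epsilon)$, the algorithm uses $2n=O(uHL/\epsilon^2)$ labels per state. ∎

### B.4 Proof of Theorem 5.2

Generate the demonstrations as follows. Place an independent infinite sequence of labels at each state, and let the $j$th visit to that state use the $j$th label. Suppose Theorem 5.1, at confidence $\delta/2$, requires $n_0$ labels per state. Run `WAGER` on the first $n_0$ labels of each sequence. This run succeeds with probability at least $1-\delta/2$, and the learner can reproduce it whenever every state is visited at least $n_0$ times.

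Each visit count is binomial with mean at least $NH\beta$. It falls below $NH\beta/2$ with probability at most $e^{-NH\beta/8}$. Since $S\le1/\beta$, it suffices that
$$NH\beta\ge\max\{2n_0,\ 8\log(2/(\beta\delta))\}.$$

In a non-layered game, add the time step to the state. Each original state then needs $Hn_0$ labels. Its number of visits per episode lies in $[0,H]$ and has mean at least $H\beta$, so the tail bound becomes $e^{-N\beta/8}$. Both requirements on $N$ grow by a factor $H$. ∎

### B.5 Proof of Theorems 5.3 and 5.5

We combine slowly absorbing states, as in the lower bound of [17], with Assouad's method. Fix integers $G,d\ge1$, to be chosen later, and put
$$T=\lfloor(H-1)/2\rfloor\in[H/3,H/2],\qquad\nu=u/3\in[1,T],\qquad\tau=150\epsilon/T\le1/(4T).$$

**States.** There are $1+2H+GT$ states:

- a root in layer 1;
- a winning chain and a losing chain, each with one state per layer;
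- $G$ corridors, each with one state in each of layers $2,\dots,T+1$.

The initial state is uniform over the root and the first states of the two chains. Chains advance regardless of the actions. In its last $T$ layers, the winning chain pays agent 1 a reward of $+1$ per step, and the losing chain pays $-1$. Since $H\ge2T+1$, entering a chain from the root or from a corridor is worth exactly $\pm T$.

**Actions.** At the root, agent 1 picks a corridor or quits. Quitting, or advancing past the end of a corridor, leads to a uniformly random chain.

In a corridor, agent 2 plays $y\in\{0,\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$. Agent 1 either passes, plays a vector $b\in\{\pm1\}^d$, or plays $\star$. These give the scores
$$x=0,\qquad x=\langle b,y\rangle,\qquad x=\mathbf 1\{y\ne0\},$$
respectively. If $x\neq0$, then with probability $\nu/T$ the state jumps to the chain with the sign of $x$. Otherwise the state advances. The expected payoff from a jump at this step is thus $\nu x$. An action not listed at a state acts as quitting or passing.

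**Experts.** Let $\theta=(\theta^1,\dots,\theta^G)$ with each $\theta^g\in\{\pm1\}^d$. In corridor $g$, the expert $\sigma_\theta$ tells agent 1 to pass. It recommends $y=\pm e_j$ with probability $(1\pm\tau\theta_j^g)/(2d\nu)$, and $y=0$ otherwise. Thus
$$\nu\Pr(y\ne0)=1,\qquad\nu\,\mathbb Ey=\tau\theta^g/d.$$
At the root, it enters corridor 1 with a fixed probability $\omega$ and otherwise quits. All other recommendations are fixed.

**Rewards.** For $g\in[G]$ and $\vartheta\in\{\pm1\}^d$, the reward $r^{g,\vartheta}$ of agent 1 consists of the chain payoffs minus the following fees:

- passing is free, and $\star$ costs $1$;
- a vector $b$ costs $\tau\langle b,\vartheta\rangle/d$ in corridor $g$, and $\tau$ in every other corridor.

Agent 2 receives the negative of this reward. There are $2G2^d$ candidate rewards in all. Instance $(\theta,g)$ has expert $\sigma_\theta$ and true reward $r_1=r^{g,\theta^g}$.

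**Step 1: The expert is a recoverable equilibrium.** Against the expert's $y$, every corridor action of agent 1 has expected net gain $\nu\,\mathbb Ex-\text{fee}\in[-2\tau,0]$. Under any deviation of agent 1, its values at the root and in the corridors therefore lie in $[-2\tau T,0]\subset[-1/2,0]$. Under any deviation of agent 2, these values are zero, since agent 1 passes.

It follows that $\mathcal R(\sigma_\theta)=0$. Advantages vanish on the chains and have absolute value at most $\nu+2\le u$ elsewhere.

**Step 2: Low regret reveals $\theta^g$.** Let $\sigma$ be any mediator. Suppose agent 2 ignores its recommendations and follows an independent table drawn from $\sigma_\theta$. By Step 1, its expected payoff is at least zero. Some deterministic Markov deviation does at least as well. Adding the two agents' regrets cancels their obedient values, so
$$2\mathcal R(\sigma)\ge\max_{\phi\in\Phi_1}J_{r_1}(\sigma,\phi).$$

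Now let agent 1 enter corridor $g$ and repeat one action, either $\star$ or a vector $b$. For all these actions, $x\ne0$ exactly when $y\ne0$. The time spent in the corridor, and the $y$'s played there, thus have the same law for each of them. Conditional on starting at the root, let $D$ be the expected number of corridor steps and $Y$ the expected sum of these $y$'s. Both are determined by $\sigma$ and $g$.

If $\pi$ is the probability of a jump, then $D\ge T(1-\pi)$. So $\star$ earns $T\pi-D\ge T-2D$. The best vector $b$ earns
$$\|\nu Y-D\tau\theta^g/d\|_1\ge D\tau\cdot\mathrm{err},\qquad\text{where }\mathrm{err}=\frac1d\,\big|\{j:\operatorname{sign}Y_j\ne\theta^g_j\}\big|$$
and $\operatorname{sign}0=1$. Use $\star$ if $D\le T/3$, and the best $b$ otherwise. Either way, agent 1 earns at least $T\tau\,\mathrm{err}/3$. The root has probability $1/3$, and the payoffs from the other two initial states cancel. Hence
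$$\mathcal R(\sigma)\ge T\tau\,\mathrm{err}/18.\tag{4}$$

**Step 3: Few labels do not reveal $\theta^g$.** Draw $\theta$ and $g$ uniformly and independently. The law $\mathbb P_\theta$ of the learner's transcript, including its internal randomness, does not depend on $g$. Let $n_g$ be the number of labels received in corridor $g$. Suppose $\mathbb E_\theta\sum_gn_g\le\bar n$ for every $\theta$.

If $\theta'$ differs from $\theta$ only in coordinate $(g,j)$, the chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\mathbb E_\theta[n_g]\,\frac{\tau}{d\nu}\log\frac{1+\tau}{1-\tau}\le\frac{3\tau^2\,\mathbb E_\theta[n_g]}{d\nu}.$$
The probabilities that $\operatorname{sign}Y_j$ is wrong under $\theta$ and under $\theta'$ sum to at least $1-\mathsf{TV}(\mathbb P_\theta,\mathbb P_{\theta'})$. Average over $\theta,g,j$, and apply Pinsker's and Jensen's inequalities:
$$\mathbb E[\mathrm{err}]\ge\frac12\left(1-\sqrt{\frac{3\tau^2\bar n}{2d\nu G}}\right).$$
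This is at least $1/4$ whenever
$$\bar n\le\frac{d\nu G}{6\tau^2}=\Theta\Big(\frac{dG\,uH^2}{\epsilon^2}\Big).\tag{5}$$
Since $\mathrm{err}\le1$, we then have $\Pr(\mathrm{err}\ge1/8)\ge1/7$, and the same holds on some fixed instance. On that event, (4) gives $\mathcal R(\sigma)\ge150\epsilon/144>\epsilon$.

**Step 4: Choice of parameters.** For Theorem 5.3, take $G=1$, $d=\lfloor\log_2(K/2)\rfloor$ and $\omega=3H\beta$. Each corridor state is visited with probability $H\beta$, and every other state with probability at least $1/3$. So $\beta$-coverage holds, and $\bar n=NH\beta T$. Condition (5) follows from $N\le c_0u\log K/(\beta\epsilon^2)$ for a small enough $c_0$.

For Theorem 5.5, take $\omega=0$ and
$$G=\min\Big\{\Big\lfloor\frac{S-2H-1}{T}\Big\rfloor,\Big\lfloor\frac K4\Big\rfloor\Big\},\qquad d=\Big\lfloor\log_2\frac K{2G}\Big\rfloor.$$
Then $G,d\ge1$, and the limits on states and rewards are respected. Moreover, $GH=\Theta(\min\{S,KH\})$ and $d=\Omega(\log(2+KH/S))$. Taking $\bar n$ to be the query budget in (5) completes the proof. ∎

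### B.6 Proof of Theorem 5.4

Theorem 5.1 gives the bound $O(uHSL/\epsilon^2)$ directly.

For the other bound, when Algorithm 1 draws $\ell_k=J_f(\cdot,\phi)$, simulate one episode of $(\sigma_E,\phi)$ using $H$ queries. Let $y_k$ be its total reward under $f$. This estimate is unbiased, and $|F_k(\sigma_E)-y_k|\le2H$. So $F_k(\sigma_E)$ is certified with $v=4H^2$. With $\kappa=\epsilon/2$, Lemma A.1 requires $O(H^2L/\epsilon^2)$ rounds of $2KH$ queries each. Use whichever procedure is cheaper. ∎

### B.7 Proof of Theorem 5.6

**Algorithm.** Put $\kappa=\epsilon/(4H)$, and construct $\hat\sigma$ backward from layer $H$. For a test $k=(f,\Psi)$, let $W_k$ and $\hat W_k$ be the optimal value functions over $\Psi$ against $\sigma_E$ and $\hat\sigma$. Below, $\psi$ ranges over all swaps of the relevant agent, or over the identity alone if $\Psi=\{\mathrm{id}\}$.

At $s\in\mathcal S_h$, the vector $Q_{\hat W_k}(s,\cdot)$ is already determined by the later layers. Round it down to the grid $-H+\kappa\mathbb Z$, obtaining $\bar Q_k$. Run Algorithm 1 on $P=\Delta(\mathcal A)$ with the functions
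$$q\mapsto\max_\psi\mathbb E_{a\sim q}\bar Q_k(\psi a).$$
After merging duplicates, there are at most $\min\{2K,(m+1)(2H/\kappa+1)^{|\mathcal A|}\}$ of them. Use $v=u^2$, accuracy $\kappa$ and confidence $\delta/S$. In each round, draw one label $a$ at $s$ and set $y_k=\bar Q_k(\psi a)$ for the sampled swap $\psi$. Let $\hat\sigma(s)$ be the output. This uses the stated number of labels.

**Correctness.** Fix a true test, and condition on the runs in later layers. Suppose $\hat W_k\le W_k+e$ on layer $h+1$, where $e=2\kappa(H-h)$. This is trivially true for $h=H$. We claim that $c=\min\{H,W_k(s)+e\}$ is certified.

Fix $\psi$ and put $Z=c-\bar Q_k(\psi a)\le2H$. If $c=H$, apply Lemma A.2 with $M=0$. Otherwise, let
$$M=Q_{W_k}(s,\psi a)-\mathbb E_aQ_{W_k}(s,\psi a).$$
Recoverability gives $\mathbb EM^2\le u^2$. Also,
$$Z+M=\big[W_k(s)-\mathbb E_aQ_{W_k}(s,\psi a)\big]+\big[Q_{W_k}(s,\psi a)+e-\bar Q_k(\psi a)\big].$$
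The first bracket is nonnegative by the Bellman equation, and the second by the induction hypothesis. Lemma A.2 proves the claim.

Since $\kappa\le u^2/(2H)$, Lemma A.1 applies. Accounting for the rounding, it gives $\hat W_k(s)\le W_k(s)+e+2\kappa$ for all true tests, with probability at least $1-\delta/S$. A union bound over states completes the induction. On layer 1, the excess is at most $2\kappa H=\epsilon/2$.

**Computation.** A minimizer of the left side of (1) solves the following linear program. Minimize $\sum w_{k,c}t_{k,c}$ over $q\in\Delta(\mathcal A)$ and real variables $t,z$, subject to
$$t_{k,c}\ge c,\qquad t_{k,c}\ge\sum_{a_i}z_{k,a_i},\qquad z_{k,a_i}\ge\sum_{a_{-i}}q(a_i,a_{-i})\,\bar Q_k(b,a_{-i}).$$
The last constraint is imposed for each permitted replacement $b$ of $a_i$. The dual multipliers of the middle constraints are $w_{k,c}\alpha_{k,c}$. Normalizing the multipliers of the last constraints gives a distribution over $b$ for each $a_i$, chosen arbitrarily if they all vanish. Let $\lambda_k$ be the product of these distributions. Strong duality gives (1), and no enumeration of swaps is needed. ∎

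### B.8 Proof of Theorem 5.7

Put $\zeta^2=\epsilon/(64H^3)$. Form the empirical Markov mediator $\sigma_0$ from $O((|\mathcal A|+\log(S/\delta))/\zeta^2)$ labels per state. Let $\Pi$ be the set of Markov mediators within total variation $\zeta$ of $\sigma_0$ at every state. By Hoeffding's inequality and a union bound over states and subsets of $\mathcal A$, we have $\sigma_E\in\Pi$ with probability at least $1-\delta/2$.

Using fresh labels, repeat the proof of Theorem 5.1 with $\kappa=\epsilon/4$, confidence $\delta/2$, and $P$ equal to the convex hull of $\Pi$. The output is a finite mixture $\sum_j\omega_j\sigma_j$ of members of $\Pi$. Return the Markov mediator given by $\bar\sigma(s)=\sum_j\omega_j\sigma_j(s)$.

It remains to compare $\bar\sigma$ with the mixture. Fix $f$ and $\phi$. Let $\bar Q(z,a)$ be the expected remaining reward under $(\bar\sigma,\phi)$ after history $z$ and recommendation $a$. Telescoping gives
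$$J_f(\sigma_j,\phi)-J_f(\bar\sigma,\phi)=\sum_h\mathbb E_{z_h\sim(\sigma_j,\phi)}D_j(z_h),\qquad D_j(z)=\sum_a(\sigma_j-\bar\sigma)(a\mid s(z))\,\bar Q(z,a).$$
At every state, $\sigma_j$ and $\bar\sigma$ are within $2\zeta$ in total variation. So $|D_j|\le4\zeta H$, and the two laws of $z_h$ are within $2\zeta H$. Replacing the law of $z_h$ by its law under $(\bar\sigma,\phi)$ therefore changes each summand by at most $16\zeta^2H^2$.

After this replacement, the $\omega$-average vanishes, because $\sum_j\omega_jD_j(z)=0$ for every $z$. Thus
$$\Big|\sum_j\omega_jJ_f(\sigma_j,\phi)-J_f(\bar\sigma,\phi)\Big|\le16\zeta^2H^3=\epsilon/4$$
for all $f$ and $\phi$. Hence $F_k(\bar\sigma)\le F_k(\sigma_E)+\epsilon/2$ for every true test. ∎
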